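# Covariate-Adjusted Tensor Classification under Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CATCH model of Pan, Mai and Zhang (2019) predicts a class label from a tensor with $p$ entries and a few covariates. Its variable selection theory assumes that all $n$ observations follow the model. We allow an adversary to inspect the sample and replace a fraction $\epsilon$ of it, including labels and covariates. For bounded coefficients and tensors without a dominant mode, we show that the minimax threshold for exact selection is of order $\sqrt{\log p/n}+\epsilon$. A polynomial-time estimator built from nested medians attains it, without an irrepresentable condition and for any number of active entries. For fixed $\epsilon<1/2$, we further determine exactly which entries can be selected. With two classes and no covariates, they are those whose standardized effect exceeds $2\Phi^{-1}(1/2+\epsilon/\pi_{\min})$. Separability of the covariance is essential: without it, selection can be impossible at every sample size and signal strength once $8/\epsilon^2$ entries are active.

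**Key Words:** Adversarial contamination; linear discriminant analysis; minimax optimality; repeated median; tensor classification; variable selection.

# 1 Introduction

Imaging studies often record a diagnosis, a tensor-valued scan and several clinical covariates for each subject. A central goal is to find the voxels that separate the diagnostic groups after covariate adjustment. Some records, however, are wrong. Scans are distorted by motion, diagnoses are revised, and covariates are miscoded. A selection guarantee is more useful if it does not depend on how such records arise.

Pan et al. (2019) introduced the CATCH model for uncontaminated data of this type. Let $d$ be the number of discriminative voxels and $b_{\min}$ their smallest effect. Under an irrepresentable-type condition, their Theorem 2 gives exact selection and entrywise consistency for a group lasso whose penalty $\lambda\to0$ satisfies
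$$\{d^2\log(pd)/n\}^{1/2}\ll\lambda\ll b_{\min}.$$
Their Theorem 3 bounds the excess classification error by a multiple of $\lambda^{1/3}$. They leave classification under weaker model assumptions as an open direction.

Sharper results are available for clean samples. Kolar and Liu (2015) studied optimal selection in vector discriminant analysis, and Cai and Zhang (2019) obtained minimax estimation and classification rates. Min et al. (2023) developed optimality theory for sparse tensor discriminant analysis, and Chen et al. (2024) did so under a low-rank structure. Heavy tails have been handled through tensor $t$ and elliptical models (Wang et al., 2023; Feng, 2026), in which every observation still follows the model.

Arbitrary outliers have been studied mainly for other targets. Chen et al. (2018) found minimax rates for robust covariance estimation, and Mayrhofer et al. (2025) constructed high-breakdown estimators for matrix-valued data. Efficient methods for robust sparse estimation control the Euclidean error with sample sizes at least quadratic in the sparsity (Balakrishnan et al., 2017; Diakonikolas et al., 2022). We know of no selection theorem for tensor discriminant analysis under contamination. Vectorizing the tensor cannot give the one proved here, as Example 1 shows.

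The contributions of this article are threefold. First, we prove exact selection and entrywise estimation under adversarial contamination. For bounded coefficients and balanced tensors, the rate is $\sqrt{\log p/n}+\epsilon$, the required sample size is of order $\log p$, and $d$ is unrestricted. Secondly, we prove a matching lower bound, which also captures the effect of large coefficients. Thirdly, for fixed $\epsilon$ we find the exact boundary of selectability, voxel by voxel and at each parameter value.

Several ingredients are borrowed. Filtering by the precision matrix before thresholding is the innovated transform of Hall and Jin (2010), and we estimate the filters by nodewise regression (Meinshausen and Bühlmann, 2006). That a few tensors can suffice to learn the covariance factors is known for clean data (Franks et al., 2021; He and Cheng, 2026). We also use medians over blocks (Nemirovsky and Yudin, 1983), repeated medians (Siegel, 1982), and minimum distance arguments (Yatracos, 1985; Donoho and Liu, 1988). The new step is to write each coefficient as a ratio of multilinear forms whose arguments can be estimated with symmetric errors, and to remove these errors one mode at a time.

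Section 2 presents the model, Section 3 the procedures, and Section 4 the theory. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 1.1 Notation

For tensors in $\mathbb R^{p_1\times\cdots\times p_M}$, $M\ge2$, let $p=\prod_mp_m$ and $p_{-m}=p/p_m$. Define
$$r=\sqrt{\log p/n},\qquad \rho=\big\lceil\max_m p_m/p_{-m}\big\rceil .$$
Thus $\rho=1$ unless one mode is longer than the product of the others.

A voxel is $j=(j_1,\dots,j_M)$, and $\mathbf e_j$ is its indicator tensor. We write $\mathbf X_{(m)}$ for the mode-$m$ matricization, $\circ$ for the outer product, $\bar\times_m$ for contraction of mode $m$ with a vector, and $[\![\cdot\,;\cdot]\!]$ for the Tucker product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. TV denotes total variation distance, and $\Phi$ is the standard normal distribution function.

# 2 The Contaminated CATCH Model

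## 2.1 The model assumptions

Let $Y\in\{1,\dots,K\}$ with $\Pr(Y=k)=\pi_k>0$, and let $\mathbf U\in\mathbb R^q$. The CATCH model is
$$\mathbf U\mid(Y=k)\sim N(\boldsymbol\phi_k,\boldsymbol\Psi),\tag{2.1}$$
$$\mathbf X\mid(\mathbf U=\mathbf u,Y=k)\sim TN(\boldsymbol\mu_k+\boldsymbol\alpha\bar\times_{M+1}\mathbf u,\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_M).\tag{2.2}$$
Here $\mathrm{vec}(\mathbf X)$ is conditionally normal with covariance $\boldsymbol\Sigma=\boldsymbol\Sigma_M\otimes\cdots\otimes\boldsymbol\Sigma_1$. Put $\boldsymbol\delta_k=\boldsymbol\mu_k-\boldsymbol\mu_1$ and $\mathbf B_k=[\![\boldsymbol\delta_k;\boldsymbol\Sigma_1^{-1},\dots,\boldsymbol\Sigma_M^{-1}]\!]$, with entries $b_{kj}$. The log posterior odds of class $k$ against class 1 equal $\langle\mathbf B_k,\mathbf X\rangle$ plus an affine function of $\mathbf U$. Define
$$\mathcal D=\{j:b_{kj}\ne0\text{ for some }k\ge2\},\qquad d=|\mathcal D|,\qquad b_{\min}=\min_{j\in\mathcal D}\max_{k\ge2}|b_{kj}|.$$

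A *clean sample* consists of $n$ independent triples $(Y^i,\mathbf U^i,\mathbf X^i)$ from this model. An adversary, who knows the parameters and sees the clean sample, replaces at most $\epsilon n$ triples by arbitrary ones. Only the resulting sample is observed.

## 2.2 The role of separability

An adversary can distort the covariance as well as the means. Without structure on the covariance, this can defeat every procedure.

**Example 1.** Let $K=2$ and $q=0$, and drop the requirement that $\boldsymbol\Sigma$ be separable. Take a set $S$ of $d\ge8/\epsilon^2$ voxels, a voxel $j\notin S$, and the mean difference $b\mathbf 1_S$. Consider
$$\boldsymbol\Sigma^{-1}=\mathbf I\qquad\text{and}\qquad\boldsymbol\Sigma^{-1}=\mathbf I+d^{-1}(\mathbf e_j\mathbf 1_S^\top+\mathbf 1_S\mathbf e_j^\top).$$
The discriminant vectors are $b\mathbf 1_S$ and $b(\mathbf 1_S+\mathbf e_j)$. For every $n$ and every $b>0$, an adversary can make any estimator of $\mathcal D$ fail with probability at least $3/8$ under one of these models.

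When $S$ is a box, the second precision matrix is a sum of only three Kronecker products. Even a small departure from separability therefore restricts $d$.

## 2.3 Filters and the distance to irrelevance

Fix a voxel $j$. Let $\omega_j=(\boldsymbol\Sigma^{-1})_{jj}$, and define the *filters*
$$\mathbf a_m=\frac{\boldsymbol\Sigma_m^{-1}\mathbf e_{j_m}}{(\boldsymbol\Sigma_m^{-1})_{j_mj_m}},\qquad\mathbf A=\mathbf a_1\circ\cdots\circ\mathbf a_M .$$
We add an index $k=0$ by setting $\mathbf B_0=\mathbf e_j$ and $\boldsymbol\delta_0=[\![\mathbf e_j;\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_M]\!]$. Then
$$\theta_{kj}:=\langle\boldsymbol\delta_k,\mathbf A\rangle=b_{kj}/\omega_j,\qquad b_{kj}=\theta_{kj}/\theta_{0j}.\tag{2.3}$$

Given $(Y,\mathbf U)$, the scalar $W_j=\omega_j^{1/2}\langle\mathbf X,\mathbf A\rangle$ is normal with variance one. Its mean is $b_{Yj}/\omega_j^{1/2}$ plus an affine function of $\mathbf U$.

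Let $\mathcal N$ be the set of laws of $(Y,\mathbf U,W)$ in which $(Y,\mathbf U)$ follows (2.1), with any parameters and class probabilities, and $W\mid(Y,\mathbf U)\sim N(\nu+\mathbf c^\top\mathbf U,1)$ for some $\nu$ and $\mathbf c$. The *distance to irrelevance* of voxel $j$ is
$$s_j=\inf_{Q\in\mathcal N}\mathrm{TV}\{\mathrm{law}(Y,\mathbf U,W_j),Q\}.\tag{2.4}$$
It involves only $q+2$ variables and vanishes when $j\notin\mathcal D$.

**Proposition 1.** *If $K=2$ and $q=0$, then $s_j=\pi_{\min}\{2\Phi(|b_{2j}|/(2\omega_j^{1/2}))-1\}$, where $\pi_{\min}=\min(\pi_1,\pi_2)$.*

# 3 Estimation Procedure

## 3.1 Estimation of the filters

Consider a block of $N>K+q$ observations. Its design matrix consists of the class indicators and the covariates. Choose $N'=N-K-q$ orthonormal vectors orthogonal to its columns, and use them as weights on the tensors. For a clean block, the resulting *residuals* $\mathbf R^1,\dots,\mathbf R^{N'}$ are independent $TN(0,\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_M)$ tensors, whatever $\boldsymbol\alpha$ is. Put
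$$\mathbf G=[\mathbf R^1_{(m)},\dots,\mathbf R^{N'}_{(m)}],\qquad\mathbf S_m=\mathbf G\mathbf G^\top/N',\qquad\widehat{\mathbf a}_m=\frac{\mathbf S_m^{-1}\mathbf e_{j_m}}{(\mathbf S_m^{-1})_{j_mj_m}}.\tag{3.1}$$
Quantities that are undefined, for example because $\mathbf S_m$ is singular, are set to zero.

## 3.2 Estimation of $\mathcal D$, $\mathbf B_k$ and the classifier

Split the indices in advance into parts $0,1,\dots,M$ of equal size, discarding any remainder. Cut part $0$ into blocks of size $K+q+1$. Cut each other part into blocks of size $N=8\rho+2(K+q)$. Block $t$ of part $m\ge1$ supplies a mode-$m$ filter $\widehat{\mathbf a}_{m,t}$.

Block $t$ of part $0$ supplies one residual $\mathbf R_t$. If its design has full column rank, it also supplies the least squares estimate $\mathbf Z_{k,t}$ of $\boldsymbol\delta_k$. Otherwise $\mathbf Z_{k,t}$ is treated as missing. For a tensor $\mathbf W$, define
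$$g_k(\mathbf W)=\operatorname*{med}_t\langle\mathbf Z_{k,t},\mathbf W\rangle\quad(k\ge2),\qquad g_0(\mathbf W)=\frac{\widehat\sigma^2(\mathbf W+\mathbf e_j)-\widehat\sigma^2(\mathbf W-\mathbf e_j)}4,$$
where $\widehat\sigma(\mathbf W)=\operatorname{med}_t|\langle\mathbf R_t,\mathbf W\rangle|/\Phi^{-1}(3/4)$. The formula for $g_0$ is that of Gnanadesikan and Kettenring (1972). Each $g_k(\mathbf W)$ estimates $\langle\boldsymbol\delta_k,\mathbf W\rangle$.

The error of a product of estimated filters need not be symmetric, so a single median over such products can be biased. We instead take one median for each mode:
$$\widehat\theta_{kj}=\operatorname*{med}_{t_M}\cdots\operatorname*{med}_{t_1}\ g_k(\widehat{\mathbf a}_{1,t_1}\circ\cdots\circ\widehat{\mathbf a}_{M,t_M}).\tag{3.2}$$
For a threshold $\lambda$, set
$$\widehat{\mathcal D}=\{j:\max_{k\ge2}|\widehat\theta_{kj}|>\lambda\},\qquad\widehat b_{kj}=1(j\in\widehat{\mathcal D})\,\widehat\theta_{kj}/\widehat\theta_{0j}.\tag{3.3}$$
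For a given choice of blocks, $M$ mode products handle all voxels at once. The total cost is $O(n^{M+1}p\sum_mp_m)$.

For classification, put $\widehat{\mathbf B}_1=0$. Among the rules $\arg\max_k\{\nu_k+\mathbf c_k^\top\mathbf U+\langle\widehat{\mathbf B}_k,\mathbf X\rangle\}$, with ties broken by the smallest index, choose one with the fewest training errors.

## 3.3 Selection under heavy contamination

Disjoint blocks require $\epsilon$ to be small. The following selector allows any $\epsilon<1/2$. Fix a tolerance $\zeta>0$ and a block size $N$.

Each ordered tuple of $MN$ distinct indices forms $M$ blocks. Apply (3.1) to the $m$th block along mode $m$, and put
$$\widehat{\mathbf A}=\widehat{\mathbf a}_1\circ\cdots\circ\widehat{\mathbf a}_M,\qquad\widehat\omega_j=(\operatorname{tr}\mathbf S_1)^{M-1}\prod_m(\mathbf S_m^{-1})_{j_mj_m}.$$
Let $P_n$ be the empirical law of $(Y^i,\mathbf U^i,\widehat\omega_j^{1/2}\langle\mathbf X^i,\widehat{\mathbf A}\rangle)$ over the observed sample. Let $\mathcal A$ consist of the sets $\{(k,\mathbf u,w):f_k(\mathbf u,w)>0\}$, where $f_1,\dots,f_K$ are polynomials of degree at most two. The tuple votes for $j$ if
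$$\inf_{Q\in\mathcal N}\sup_{E\in\mathcal A}|P_n(E)-Q(E)|>\epsilon+\zeta/2.\tag{3.4}$$
Take the majority over the last index, then over the preceding index, and so on. Let $\widetilde{\mathcal D}$ contain the voxels that win the final vote.

# 4 Theory

We use the following conditions, where $C_0\ge\max(2,K)$ is a constant.

**(C1)** The eigenvalues of each $\boldsymbol\Sigma_m$ lie in $[C_0^{-1},C_0]$.

**(C2)** For all $k\ge2$ and $m$, every mode-$m$ fiber of $\mathbf B_k$ has norm at most $Fp_{-m}^{1/2}$, where $F\ge\max_mp_{-m}^{-1/2}$.

**(C3)** For all $k$, $\pi_k\ge C_0^{-1}$ and $(\boldsymbol\phi_k-\boldsymbol\phi_1)^\top\boldsymbol\Psi^{-1}(\boldsymbol\phi_k-\boldsymbol\phi_1)\le C_0$.

Condition (C2) defines the signal size $F$, which may grow. If all $|b_{kj}|\le C_0$, one may take $F=C_0\sqrt\rho$, whatever $d$ is. If all $\|\mathbf B_k\|_F\le C_0$, one may take $F=C_0\max_mp_{-m}^{-1/2}$. Nothing is assumed about $\boldsymbol\alpha$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $M,K,q,C_0$.

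**Theorem 1** (Variable Selection and Estimation). *Assume (C1)–(C3) and $n\le p$, and put*
$$\tau=r+\epsilon+(r+\epsilon\sqrt\rho)F.$$
*There are constants $c_0,C_1,C>0$ with the following property. If $\rho(\epsilon+r^2)\le c_0$ and $\lambda=C_1\tau$, then with probability at least $1-C/p$, for every action of the adversary,*

1. *$\widehat{\mathcal D}\subseteq\mathcal D$;*
2. *$|\widehat b_{kj}-b_{kj}|\le C\tau(1+|b_{kj}|)$ for all $k\ge2$ and $j$;*
3. *$\widehat{\mathcal D}=\mathcal D$ whenever $b_{\min}>C\tau$.*

Suppose that $\rho$ and the coefficients are bounded. Then $\tau\asymp\sqrt{\log p/n}+\epsilon$, and the theorem applies with $n$ of order $\log p$, a constant fraction of outliers, and any $d\le p$.

For $\epsilon=0$ and bounded $\|\mathbf B_k\|_F$, the signal requirement is weaker than that of Pan et al. (2019) by a factor $d$. The shape requirement becomes $p_m\log p\lesssim np_{-m}$. Up to the logarithm, this is the condition under which their covariance estimate is nonsingular.

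**Theorem 2** (Minimax Lower Bound). *Let $n\ge\log p$, $0\le\epsilon\le1/2$ and $F\ge\max_mp_{-m}^{-1/2}$. There is $c>0$ such that, for all large $p$, every estimator of $\mathcal D$ fails with probability at least $1/3$ for some adversary and some parameter satisfying (C1)–(C3), $d\le2$ and*
$$b_{\min}\ge c(r+\epsilon)(1+F).$$

For bounded $\rho$, the minimax selection threshold is therefore of order $(r+\epsilon)(1+F)$, for every $F$. For growing $\rho$, the two theorems still match if $F\sqrt\rho\lesssim1$ or $\epsilon\sqrt\rho\lesssim r$.

For fixed $\epsilon$, the order of magnitude can be replaced by an exact boundary.

**Theorem 3** (Exact Selection Boundary). *Fix $0<\epsilon<1/2$ and $\zeta>0$, and assume (C1) and (C2).*

1. *Suppose that $n\le p$, $\rho\log n+\log p=o(n)$ and $F^2(\log p)^M\to0$. Take $N=C_2\rho$ in Section 3.3, where the integer $C_2$ is large enough, depending also on $\zeta$. Then, uniformly over parameters and adversaries,*
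$$\Pr\big(\{j:s_j>2\epsilon+\zeta\}\subseteq\widetilde{\mathcal D}\subseteq\mathcal D\big)\to1.$$
2. *Take any parameter and any voxel with $s_j<2\epsilon-\zeta$. There is a second CATCH parameter with the same covariance factors, satisfying (C2) with $CF$ in place of $F$, for which $j\notin\mathcal D$. There are adversaries under the two parameters for which the observed samples are within $2e^{-n\zeta^2/2}$ in total variation.*

Thus all voxels above the level $2\epsilon$ can be selected simultaneously without false positives. A procedure that selects a voxel below that level makes a false selection, with nearly the same probability, at another parameter.

For $K=2$ and $q=0$, Proposition 1 gives the boundary
$$|b_{2j}|/\omega_j^{1/2}=2\Phi^{-1}(1/2+\epsilon/\pi_{\min}),$$
which diverges as $\epsilon\uparrow\pi_{\min}/2$. The two parameters in part 2 share their covariance factors, so knowing those factors would not move the boundary. For cubical tensors of order $M\ge3$, the condition on $F$ holds for all bounded coefficients, even with $d=p$.

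Finally, let $R_n$ be the error of the classifier in Section 3.2 on a new clean observation, and let $R$ be the Bayes error.

**Theorem 4** (Bayes' Rule Consistency). *Under the conditions of Theorem 1, suppose that $d\ge1$ and $\|\mathbf B_k\|_F\le C_0$ for all $k$. With probability at least $1-C/p$, we have $R_n-R\le C\sqrt d\,\tau$.*

# 5 Discussion

The separable covariance does more than reduce the number of parameters. Each observation contains $p_{-m}$ fibers along mode $m$, which leaves the adversary little room to distort $\boldsymbol\Sigma_m$ unnoticed. This is why the coefficients enter the threshold only through their fiber norms divided by $p_{-m}^{1/2}$.

Our results concern new procedures rather than the original group lasso. They require all covariance factors to be well conditioned, and they do not cover a mode much longer than $np_{-m}$. We do not know whether the factor $\sqrt\rho$ in Theorem 1 is necessary. The selector of Theorem 3 performs up to $pn^{MN}$ low-dimensional tests, so it serves mainly to locate the boundary. The classification rate in Theorem 4 is not claimed to be optimal.

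# Supplementary Materials

## A Technical Details for Example 1 and Proposition 1

The following coupling argument is standard; compare Chen et al. (2018).

**Lemma A.1.** *If $\mathrm{TV}(P,Q)\le v$, an adversary can turn a clean sample from $P$ into a sample whose law is within $\Pr\{\mathrm{Bin}(n,v)>\epsilon n\}$ of $Q^{\otimes n}$ in total variation. If $\epsilon>0$, $v\le\epsilon/4$, and $P,Q$ have different discriminative sets, every estimator fails with probability at least $3/8$ under one of them.*

**Proof.** Couple each observation maximally with a draw from $Q$. Make the replacements if at most $\epsilon n$ are needed, and otherwise do nothing. When $v\le\epsilon/4$, Markov's inequality bounds the exceptional probability by $1/4$. The two failure probabilities then sum to at least $3/4$. □

**Details for Example 1.** The second precision matrix has eigenvalues $1\pm d^{-1/2}$, with all others equal to one. The Kullback–Leibler divergence of the first law from the second is $-\frac12\log(1-1/d)\le1/d$. Pinsker's inequality gives $\mathrm{TV}\le(2d)^{-1/2}\le\epsilon/4$, and Lemma A.1 applies. □

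**Proof of Proposition 1.** Let $\nu_1,\nu_2$ be the class means of $W_j$, and put $t=|\nu_2-\nu_1|=|b_{2j}|/\omega_j^{1/2}$. Keeping the class probabilities and taking $\nu$ to be the mean of the larger class gives the upper bound.

Conversely, let $Q\in\mathcal N$ have mean $\nu$. Put $t_k=|\nu_k-\nu|$, so that $t_1+t_2\ge t$. Consider the event $E=\{\operatorname{sign}(\nu_Y-\nu)(W-\nu)>t/2\}$, with $\operatorname{sign}(0)=1$. We have $Q(E)=\Phi(-t/2)$. The true probability of $E$ exceeds this by
$$\sum_{k=1}^2\pi_k\{\Phi(t_k-t/2)-\Phi(-t/2)\}\ge\pi_{\min}\{1-2\Phi(-t/2)\},$$
because both summands are nonnegative and $\Phi(t_1-t/2)+\Phi(t_2-t/2)\ge1$. □

## B Technical Lemmas

We use three standard inequalities (Boucheron et al., 2013; Vershynin, 2018).

- An $a\times b$ standard Gaussian matrix, $a\le b$, has smallest singular value at least $\sqrt b-\sqrt a-t$ with probability at least $1-e^{-t^2/2}$.
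- If $\mathbf z\sim N(0,\mathbf V)$, then with probability at least $1-2e^{-x}$,
$$\big|\|\mathbf z\|^2-\operatorname{tr}\mathbf V\big|\le2\|\mathbf V\|_F\sqrt x+2\|\mathbf V\|x.\tag{B.1}$$
- Over a class of VC dimension $v$, empirical and true probabilities differ by at most $C\sqrt{(v+x)/n}$ with probability at least $1-e^{-x}$.

**Lemma B.1.** *Assume (C1), and consider a clean block of size $N\ge8\rho+2(K+q)$. Let $\mathbf G_-$ be $\mathbf G$ without row $j_m$. There is a $\mathbf G_-$-measurable event, of probability at least $1-e^{-cNp_{-m}}$, on which*
$$\widehat{\mathbf a}_m-\mathbf a_m\mid\mathbf G_-\sim N(0,\mathbf V),\qquad\|\mathbf V\|\le\kappa_m^2:=\frac C{Np_{-m}}.$$
*Moreover, $\|\widehat{\mathbf a}_m\|\lesssim1$ with probability at least $1-3e^{-cNp_{-m}}$.*

**Proof.** The case $p_m=1$ is trivial. Otherwise, write $\mathbf G=\boldsymbol\Sigma_m^{1/2}\mathbf Z\boldsymbol\Xi^{1/2}$, where $\mathbf Z$ is standard Gaussian and the eigenvalues of $\boldsymbol\Xi$ are of order one.

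The vector $\boldsymbol\xi=\mathbf G^\top\mathbf a_m$ has law $N(0,\boldsymbol\Xi/(\boldsymbol\Sigma_m^{-1})_{j_mj_m})$. It is independent of $\mathbf G_-$, because $\boldsymbol\Sigma_m\mathbf a_m$ vanishes outside coordinate $j_m$. By block inversion, $\widehat{\mathbf a}_m-\mathbf a_m$ is zero in coordinate $j_m$, and its other coordinates are
$$-(\mathbf G_-\mathbf G_-^\top)^{-1}\mathbf G_-\boldsymbol\xi.$$
Given $\mathbf G_-$, this is centered normal with covariance of norm $\lesssim1/\lambda_{\min}(\mathbf G_-\mathbf G_-^\top)$.

Since $N'\ge N/2$ and $N'p_{-m}\ge4p_m$, the singular value inequality gives $\lambda_{\min}(\mathbf G_-\mathbf G_-^\top)\gtrsim Np_{-m}$ with the stated probability. The last assertion follows from (B.1) with $x=Np_{-m}$. □

**Lemma B.2.** *For nonempty $I\subseteq\{1,\dots,M\}$, let $\boldsymbol\delta_{k,I}$ be obtained by contracting $\boldsymbol\delta_k$ with $\mathbf a_l$ along every mode $l\notin I$. Under (C1) and (C2),*
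$$\|\boldsymbol\delta_{k,I}\|_F\lesssim F\prod_{m\in I}p_{-m}^{1/2}.$$
*For $k=0$, this holds with $F_0=\max_mp_{-m}^{-1/2}\le\min(F,1)$ in place of $F$.*

**Proof.** Each $\boldsymbol\Sigma_l\mathbf a_l$ is a bounded multiple of $\mathbf e_{j_l}$. Hence $\boldsymbol\delta_{k,I}$ is a bounded multiple of the slice of $\mathbf B_k$ through $j$ with free modes $I$, multiplied by $\boldsymbol\Sigma_m$ along these modes.

Let $m$ be the longest mode in $I$. The slice has $\prod_{l\in I\setminus\{m\}}p_l$ mode-$m$ fibers, each of squared norm at most $F^2p_{-m}$. For $l\in I\setminus\{m\}$ we have $p_l\le p_m\le p_{-l}$, which proves the bound. The fibers of $\mathbf B_0$ have norm at most $1\le F_0p_{-m}^{1/2}$. □

**Lemma B.3.** *Let $V_1,\dots,V_T$ be i.i.d., each either real or missing, and put*
$$\eta(T)=2\epsilon n/T+\{2(M+2)\log p/T\}^{1/2}.$$
*Suppose that $\Pr(V_1\le x)-\Pr(V_1>x)\ge\eta(T)$. With probability at least $1-p^{-M-2}$, every list obtained by decreasing some values and arbitrarily changing at most $\epsilon n$ entries has median at most $x$. The reflected statement also holds.*

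**Proof.** Score an entry $1$, $-1$ or $0$ according as it is at most $x$, above $x$, or missing. By Hoeffding's inequality, the total score exceeds $2\epsilon n$ with the stated probability. Decreasing a value cannot lower the score, and an arbitrary change lowers it by at most two. More than half of the nonmissing entries therefore remain at most $x$. □

**Lemma B.4.** *If $\mathbf z$ is standard Gaussian and $f$ is convex and $L$-Lipschitz, then $\Pr\{f(\mathbf z)\le\mathrm Ef(\mathbf z)+sL\}\ge\Phi(s)$ for all $s\ge0$.*

**Proof.** Kwapień (1994) proved that the median of a convex function of a Gaussian vector does not exceed its mean. Thus $\{f\le\mathrm Ef\}$ has Gaussian measure at least $1/2$. By the Gaussian isoperimetric inequality (Borell, 1975), its $s$-neighborhood has measure at least $\Phi(s)$. On that neighborhood, $f\le\mathrm Ef+sL$. □

## C Proof of Theorem 1

We may assume that $p$ is large. Let $\eta_0$ and $\eta$ be the values of $\eta(T)$ for part $0$ and for the other parts. Then
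$$\eta_0\asymp r+\epsilon,\qquad\eta\asymp r\sqrt\rho+\epsilon\rho,$$
and both are small when $c_0$ is small. Also $Np_{-m}\ge\max_lp_l\ge p^{1/M}$, so the exceptional probabilities in Lemma B.1 decay faster than any power of $p$.

All events below depend only on the clean sample. In this proof, $\widehat{\mathbf a}_{m,t}$ denotes the filter computed from the clean block. Fix $j$ and $k\in\{0,2,\dots,K\}$.

**Step 1: the innermost statistic.** We claim that for a fixed $\mathbf W\ne0$, with probability at least $1-4p^{-M-2}$ and for every contamination,
$$|g_k(\mathbf W)-\langle\boldsymbol\delta_k,\mathbf W\rangle|\lesssim\eta_0(1+\|\mathbf W\|_F)^2.\tag{C.1}$$

Let $k\ge2$. Given a full-rank design in a clean block, $\mathrm{vec}(\mathbf Z_{k,t}-\boldsymbol\delta_k)$ is $N(0,v\boldsymbol\Sigma)$, where
$$v=n_1^{-1}+n_k^{-1}+(\overline{\mathbf U}_k-\overline{\mathbf U}_1)^\top\mathbf S_U^{-1}(\overline{\mathbf U}_k-\overline{\mathbf U}_1).$$
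Here the class counts, means and within-class scatter $\mathbf S_U$ refer to that block. All classes occur in it with probability at least $C_0^{-K}$. In that case, $\boldsymbol\Psi^{-1/2}\mathbf S_U\boldsymbol\Psi^{-1/2}$ is standard Wishart with $q+1$ degrees of freedom. By (C3), the design therefore has full rank and $v\le C$ with probability bounded away from zero.

Every full-rank design gives an error symmetric about zero. Hence, for $V_t=\langle\mathbf Z_{k,t},\mathbf W\rangle$ and $x=\langle\boldsymbol\delta_k,\mathbf W\rangle+s\|\mathbf W\|_F$ with $s>0$,
$$\Pr(V_t\le x)-\Pr(V_t>x)\gtrsim\min(s,1).$$
Take $s$ to be a large multiple of $\eta_0$, and apply Lemma B.3 in both directions.

For $k=0$, apply the same lemma to the half-normal variables $|\langle\mathbf R_t,\mathbf W\pm\mathbf e_j\rangle|$. It shows that $\widehat\sigma$ estimates both standard deviations with relative error $O(\eta_0)$; a zero argument gives no error. Polarization gives (C.1).

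The clean filters are independent of part $0$, and Lemma B.1 bounds their norms. A union bound over voxels and block choices shows that, with probability at least $1-C/p$,
$$|g_k(\mathbf W)-\langle\boldsymbol\delta_k,\mathbf W\rangle|\le C'\eta_0\tag{C.2}$$
for every product $\mathbf W=\widehat{\mathbf a}_{1,t_1}\circ\cdots\circ\widehat{\mathbf a}_{M,t_M}$.

**Step 2: removing the error in one mode.** Take vectors $\mathbf w_{m+1},\dots,\mathbf w_M$ and $I\subseteq\{1,\dots,m\}$. Let $\mathbf T_{I,m}$ be the contraction of $\boldsymbol\delta_k$ with $\mathbf a_l$ for $l\le m$, $l\notin I$, and with $\mathbf w_l$ for $l>m$. In particular, $\mathbf T_{\emptyset,m}$ is a scalar. Put $\kappa_I=\prod_{l\in I}\kappa_l$ and
$$H_m=\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}\kappa_I\|\mathbf T_{I,m}\|_F,$$
$$h_m(\mathbf w_{m+1},\dots,\mathbf w_M)=\mathbf T_{\emptyset,m}+C'\eta_0+(5^m-1)\eta H_m .$$
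We show that, for $m\ge1$ and fixed $\mathbf w_{m+1},\dots,\mathbf w_M$,
$$\Pr\{h_{m-1}(\widehat{\mathbf a}_{m,t},\mathbf w_{m+1},\dots,\mathbf w_M)\le h_m(\mathbf w_{m+1},\dots,\mathbf w_M)\}\ge(1+\eta)/2.\tag{C.3}$$

Condition on $\mathbf G_-$ in the event of Lemma B.1, and write $\widehat{\mathbf a}_{m,t}=\mathbf a_m+\mathbf V^{1/2}\mathbf z$ with $\mathbf z$ standard Gaussian. For $I\subseteq\{1,\dots,m-1\}$,
$$\mathbf T_{I,m-1}=\mathbf T_{I,m}+\mathbf T_{I\cup\{m\},m}\,\bar\times_m\,\mathbf V^{1/2}\mathbf z .$$
The last term is linear in $\mathbf z$ and has mean zero. Its expected norm and its Lipschitz constant are both at most $\kappa_m\|\mathbf T_{I\cup\{m\},m}\|_F$.

Consequently, $h_{m-1}$ is a convex function of $\mathbf z$. Its mean is at most $\mathbf T_{\emptyset,m}+C'\eta_0+(5^{m-1}-1)\eta H_m$, and its Lipschitz constant is at most $5^{m-1}H_m$. Apply Lemma B.4 with $s=4\eta$. For $\eta\le1/4$, the conditional probability in (C.3) is at least $\Phi(4\eta)\ge1/2+\eta$. The exceptional event of Lemma B.1 has probability at most $\eta/2$, since $\eta\gtrsim p^{-1/2}$. This proves (C.3).

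**Step 3: nesting.** For each $m$ and each $(t_{m+1},\dots,t_M)$, condition on the clean filters from the later parts. The variables
$$V_t=h_{m-1}(\widehat{\mathbf a}_{m,t},\widehat{\mathbf a}_{m+1,t_{m+1}},\dots,\widehat{\mathbf a}_{M,t_M})$$
are then i.i.d. By (C.3), Lemma B.3 applies to them with $x=h_m$. Including all $j$ and $k$, there are $O(pn^M)=O(p^{M+1})$ such lists. All the conclusions therefore hold together with probability at least $1-C/p$.

On this event and (C.2), we claim the following. Whenever blocks $t_{m+1},\dots,t_M$ are uncontaminated, the result of the first $m$ medians in (3.2) is at most $h_m(\widehat{\mathbf a}_{m+1,t_{m+1}},\dots,\widehat{\mathbf a}_{M,t_M})$.

For $m=0$, this is (C.2). If it holds for $m-1$, the $t$th input to the $m$th median is at most $V_t$ for every uncontaminated block $t$. At most $\epsilon n$ blocks are contaminated, so Lemma B.3 proves the claim for $m$.

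Take $m=M$, and repeat the argument for $-g_k$ and $-\boldsymbol\delta_k$. Lemma B.2 gives $H_M\lesssim F/\sqrt N$. Hence
$$\max_{k,j}|\widehat\theta_{kj}-\theta_{kj}|\lesssim\eta_0+\eta F/\sqrt\rho\lesssim\tau.\tag{C.4}$$

**Step 4: conclusion.** Let $C_1$ be the constant in (C.4). By (2.3), no voxel outside $\mathcal D$ is selected. Since $\omega_j\asymp1$, every unselected voxel has $\max_{k\ge2}|b_{kj}|\lesssim\tau$. This proves assertions 1 and 3, and assertion 2 for unselected voxels.

For $k=0$, we may use $F_0\le1$ in (C.4). Thus $|\widehat\theta_{0j}-\theta_{0j}|\lesssim r+\epsilon\sqrt\rho$, and $\widehat\theta_{0j}\ge\theta_{0j}/2\gtrsim1$ for small $c_0$. For a selected voxel,
$$\widehat b_{kj}-b_{kj}=\frac{(\widehat\theta_{kj}-\theta_{kj})-b_{kj}(\widehat\theta_{0j}-\theta_{0j})}{\widehat\theta_{0j}},$$
and (C.4) gives assertion 2. □

## D Proof of Theorem 2

Let mode 1 be the longest, so that $p_1\ge p^{1/M}$. Take $\pi_k=1/K$, $\boldsymbol\phi_k=0$, $\boldsymbol\Psi=\mathbf I$, $\boldsymbol\alpha=0$, and $\boldsymbol\mu_k=0$ for $k\ne2$. Covariance factors are identities unless specified. Put $x=c'(r+\epsilon)\le1/2$ for a small constant $c'$. We construct a reference law $P_0$ and laws $P_i$, $2\le i\le p_1$.

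If $F\le1$, let $\boldsymbol\mu_2=0$ under $P_0$ and $\boldsymbol\mu_2=x\mathbf e_{(i,1,\dots,1)}$ under $P_i$. Then $b_{\min}=x$ and $\mathrm{KL}(P_i\|P_0)\le x^2$.

If $F>1$, let $\boldsymbol\mu_2=\frac12Fp_{-1}^{1/2}\mathbf e_{(1,\dots,1)}$ under all the laws. Under $P_i$, set
$$\boldsymbol\Sigma_1^{-1}=\mathbf I+t(\mathbf e_1\mathbf e_i^\top+\mathbf e_i\mathbf e_1^\top),\qquad t=xp_{-1}^{-1/2}.$$
Then $\mathbf B_2=\boldsymbol\mu_2+\frac12xF\mathbf e_{(i,1,\dots,1)}$, so $b_{\min}=xF/2$. Also
$$\mathrm{KL}(P_i\|P_0)=\frac{p_{-1}}2\Big\{\frac{2t^2}{1-t^2}+\log(1-t^2)\Big\}\le x^2.$$

In both cases the $P_i$ satisfy (C1)–(C3), have distinct discriminative sets, and have $b_{\min}\ge x(1+F)/4$.

If $\epsilon\le r$, let the adversary do nothing. Fano's inequality bounds the worst failure probability below by
$$1-\frac{4c'^2\log p+\log2}{\log(p_1-1)},$$
which exceeds $1/3$ for small $c'$ and large $p$. If $\epsilon>r$, Pinsker's inequality gives $\mathrm{TV}(P_2,P_3)\le\sqrt2x\le\epsilon/4$, and Lemma A.1 applies. □

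## E Proof of Theorem 3

**Part 1.** The assumptions imply $\log p=o(p_{-m})$ for every $m$, and $N=o(n)$. Put $x=MN\log n+2\log p$. Then $x=o(n)$ and $x\lesssim N\log p$. Each bound below holds, for a given voxel and tuple of the clean sample, with probability $1-O(e^{-x})$. All of them therefore hold simultaneously with probability tending to one.

*Accuracy of the filter.* We have $\mathrm E\mathbf S_m=\boldsymbol\Sigma_m\prod_{l\ne m}\operatorname{tr}\boldsymbol\Sigma_l$, whose eigenvalues are of order $p_{-m}$. Apply (B.1) to $\mathbf G^\top\mathbf v$, with $\mathbf v$ ranging over a $1/4$-net of the unit sphere. This gives
$$(1-\gamma)\mathrm E\mathbf S_m\preceq\mathbf S_m\preceq(1+\gamma)\mathrm E\mathbf S_m,\qquad\gamma\lesssim\max_m\Big(\frac{p_m+x}{Np_{-m}}\Big)^{1/2}\le C_2^{-1/2}+o(1).$$
Since $\operatorname{tr}\mathrm E\mathbf S_1=\operatorname{tr}\boldsymbol\Sigma$ and $\bigotimes_{m=M}^1\mathrm E\mathbf S_m=(\operatorname{tr}\boldsymbol\Sigma)^{M-1}\boldsymbol\Sigma$, it follows that
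$$\widehat\omega_j/\omega_j=1+O(\gamma),\qquad\|\widehat{\mathbf A}-\mathbf A\|_F\lesssim\gamma.\tag{E.1}$$

The errors $\mathbf u_m=\widehat{\mathbf a}_m-\mathbf a_m$ are independent across modes. For any tensor $\mathbf T$ independent of block $m$, Lemma B.1 and (B.1) give
$$\|\mathbf T\bar\times_m\mathbf u_m\|_F\lesssim\kappa_m\sqrt x\,\|\mathbf T\|_F\lesssim(\log p/p_{-m})^{1/2}\|\mathbf T\|_F.$$
Expand $\widehat{\mathbf A}-\mathbf A$ into products, apply this bound one mode at a time, and use Lemma B.2. We obtain
$$|\langle\boldsymbol\delta_k,\widehat{\mathbf A}-\mathbf A\rangle|\lesssim\sum_{I\ne\emptyset}\|\boldsymbol\delta_{k,I}\|_F\prod_{m\in I}\Big(\frac{\log p}{p_{-m}}\Big)^{1/2}\lesssim F(\log p)^{M/2}=o(1).\tag{E.2}$$

*Distance to irrelevance.* Condition on the tuple. Let $\widehat P$ be the law of $(Y,\mathbf U,\widehat\omega_j^{1/2}\langle\mathbf X,\widehat{\mathbf A}\rangle)$ for a new clean observation.

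First use $\omega_j$ in place of $\widehat\omega_j$. By (E.1) and (E.2), the last coordinate has conditional variance $1+O(\gamma)$ and class contrasts $b_{kj}/\omega_j^{1/2}+o(1)$. After subtracting an affine function of $\mathbf U$, the law is within $O(\gamma)+o(1)$ of that of $(Y,\mathbf U,W_j)$ in total variation. Such a subtraction preserves $\mathcal N$.

Next, multiplying the last coordinate by a factor $1+O(\gamma)$, or by its inverse, maps each member of $\mathcal N$ to within $O(\gamma)$ of $\mathcal N$. Therefore
$$\Big|\inf_{Q\in\mathcal N}\mathrm{TV}(\widehat P,Q)-s_j\Big|\lesssim\gamma+o(1).\tag{E.3}$$

*The vote.* The class $\mathcal A$ has bounded VC dimension, and the clean observations outside the tuple are independent of it. Restoring the tuple changes their empirical law by $O(N/n)$ on any set, and contamination changes it by at most $\epsilon$. Hence, for every uncontaminated tuple,
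$$\sup_{E\in\mathcal A}|P_n(E)-\widehat P(E)|\le\epsilon+o(1).$$
For $Q\in\mathcal N$, the set on which the density of $\widehat P$ exceeds that of $Q$ belongs to $\mathcal A$. Thus $\sup_{E\in\mathcal A}|\widehat P(E)-Q(E)|=\mathrm{TV}(\widehat P,Q)$.

By (E.3), for large $C_2$ and $n$, the left side of (3.4) is within $\epsilon+\zeta/4$ of $s_j$. Every uncontaminated tuple therefore votes against each $j\notin\mathcal D$ and for each $j$ with $s_j>2\epsilon+\zeta$. For large $n$ we have $\epsilon n<(n-MN)/2$, so an uncontaminated prefix has a strict majority of uncontaminated extensions. Backward induction on the length of the prefix shows that the final vote agrees with these votes.

**Part 2.** Let $P$ be the given law. Choose $Q\in\mathcal N$ at distance less than $2\epsilon-\zeta$ from the law of $(Y,\mathbf U,W_j)$. Under $P$, the variable $W_j$ and the entries $\mathbf X_{-j}$ are conditionally independent given $(Y,\mathbf U)$, because $\boldsymbol\Sigma\,\mathrm{vec}(\mathbf A)$ vanishes outside $j$.

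Define $P'$ by drawing $(Y,\mathbf U,W)$ from $Q$, drawing $\mathbf X_{-j}$ from its conditional law given $(Y,\mathbf U)$ under $P$, and solving $W=\omega_j^{1/2}\langle\mathbf X,\mathbf A\rangle$ for $X_j$. Then $\mathrm{TV}(P,P')<2\epsilon-\zeta$.

The law $P'$ follows (2.1) and (2.2) with the same covariance factors. Its mean differences agree with $\boldsymbol\delta_k$ outside $j$ and are orthogonal to $\mathbf A$, so
$$\boldsymbol\delta_k'=\boldsymbol\delta_k-(b_{kj}/\omega_j)\mathbf e_j.$$
Thus $b'_{kj}=0$ for all $k\ge2$. Moreover, $\|\mathbf B_k'-\mathbf B_k\|_F\lesssim|b_{kj}|\le Fp_{-m}^{1/2}$ for every $m$, which gives (C2) with $CF$.

Both $P$ and $P'$ are within $\epsilon-\zeta/2$ of $(P+P')/2$. By Lemma A.1 and Hoeffding's inequality, either sample can be brought within $e^{-n\zeta^2/2}$ of an i.i.d. sample from this mixture. □

## F Proof of Theorem 4

On the event of Theorem 1, each $\widehat{\mathbf B}_k$ is supported in $\mathcal D$, and $\|\widehat{\mathbf B}_k-\mathbf B_k\|_F\lesssim\sqrt d\,\tau$.

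The error sets of all $K$-class linear rules in $(\mathbf U,\mathbf X_{\mathcal D})$ form a class of VC dimension $O(d)$. With probability at least $1-1/p$, their clean training errors are uniformly within $C\sqrt d\,r$ of their true errors. Contamination changes each training error by at most $\epsilon$. Hence $R_n$ exceeds the best true error in the family of Section 3.2 by at most $C\sqrt d\,r+2\epsilon$.

That family contains the rule whose $k$th score is the Bayes score plus
$$\langle\widehat{\mathbf B}_k-\mathbf B_k,\ \mathbf X-\boldsymbol\mu_1-\boldsymbol\alpha\bar\times_{M+1}\mathbf U\rangle.$$
By (C1) and $\|\mathbf B_k\|_F\le C_0$, this perturbation has expected absolute value $\lesssim\sqrt d\,\tau$ on a new observation. The map from scores to posterior probabilities is Lipschitz. The excess error of a plug-in rule is at most twice the expected maximal error in these probabilities. This rule therefore has excess error $\lesssim\sqrt d\,\tau$, which completes the proof. □
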